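\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hopf}{\mathfrak{h}}
\newcommand{\south}{\mathbf{s}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\len}{length}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\id}{id}

\begin{document}

\title{Critical weight sizes for deep neural networks\\ and the fractional rank of the Hopf map}
\author{Claude}
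\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Beck, Jentzen, and Kuckuck analyze rectified networks with $\tau$ layers of width $\tau$ whose parameters lie in an interval $[-R,R]$ with $R\ge2$. We ask how small the weights of such networks can be if a given continuous map $f$ from a $d$-dimensional cube to $\R^m$ is to be approximated as $\tau\to\infty$. With unconstrained biases the critical size has the form $\sqrt{\kappa(f)}/\tau$, and for affine maps $\kappa(f)$ is the rank. We prove that $\kappa$ takes only integer values if and only if $\min\{d,m\}\le2$. Our main result is that the Hopf map, whose Jacobian has rank two everywhere, satisfies $\kappa=5\cdot2^{-4/5}=2.8717\ldots$. More generally, whether very deep networks can approximate the Hopf map is governed by the product $\sigma_1^2\sigma_2^2\sigma_3$ of singular values of the weight matrices. The upper bound is an explicit construction on several scales, and the matching lower bound rests on filling inequalities modulo two.
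\end{abstract}

\tableofcontents

\section{Introduction}

Error analyses for deep learning usually confine the parameters of a deep neural network (DNN) to a cube $[-R,R]^{\mathfrak d}$ (cf., e.g., \cite{BJK,JR,JW}). The number $R$ enters the bounds for the generalization error and the optimization error raised to the power of the depth, so one would like it to be small. The approximation error, on the other hand, requires it to be large. Beck et al.\ \cite[Theorem~1.1]{BJK} use the architecture $(d,\tau,\dots,\tau,1)$ with $\tau$ layers and assume $R\ge2$. Their lemma on embedding a vector-valued DNN into a larger architecture \cite[Lemma~2.30]{BJK} likewise replaces a parameter bound $R$ by $\max\{1,R\}$.

In this article we ask how small the weights in this architecture can be for a given target. The relevant scale is $c/\tau$. At this scale a layer can expand $k$-dimensional volume only if $c^2>k$, which suggests that the critical value of $c^2$ is always an integer, namely some rank of the target. The following result shows that this is true in low dimensions and false in general.

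\begin{theorem}\label{thm:intro}
Let $d,m\in\N$ and $D=[-2,2]^d$. For every $c\in(0,\infty)$, $\tau\in\{3,4,\dots\}$ let $\cN_\tau(c)$ be the set of all realizations of rectified DNNs with architecture $(d,\tau,\dots,\tau,m)\in\N^\tau$, weights in $[-c/\tau,c/\tau]$, and arbitrary biases. For every $f\in C(D,\R^m)$ let
\begin{equation}
\kappa(f)=\inf\Bigl\{c^2\colon c>0,\ \lim_{\tau\to\infty}\ \inf_{g\in\cN_\tau(c)}\ \sup_{x\in D}|g(x)-f(x)|=0\Bigr\}.
\end{equation}
Let $\xi,\zeta\colon\R^3\to\C$ and $\hopf\colon\R^3\to\C\times\R=\R^3$ be given by
\begin{equation}\label{eq:hopf}
\xi(x)=\frac{2(x_1+ix_2)}{1+|x|^2},\qquad
\zeta(x)=\frac{|x|^2-1+2ix_3}{1+|x|^2},\qquad
\hopf=\bigl(2\xi\zeta,\ |\xi|^2-|\zeta|^2\bigr).
\end{equation}
Then
\begin{enumerate}[label=(\roman*)]
\item\label{it:affine} every $f\in C(D,\R^m)$ satisfies $\kappa(f)\le\min\{d,m\}$, and every affine $f$ of rank $k$ satisfies $\kappa(f)=k$,
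\item\label{it:gap} every $f\in C(D,\R^m)$ with $\kappa(f)<2$ satisfies $\kappa(f)\in\{0,1\}$, and
\item\label{it:hopf} in the case $d=m=3$ it holds that
\begin{equation}
\kappa(\hopf|_D)=5\cdot2^{-4/5}=2.8717\ldots.
\end{equation}
\end{enumerate}
In particular, $\kappa$ is integer-valued on $C(D,\R^m)$ if and only if $\min\{d,m\}\le2$.
\end{theorem}

Items~\ref{it:affine} and~\ref{it:gap} are contained in Propositions~\ref{prop:affine} and~\ref{prop:tree}. Item~\ref{it:hopf} is part of Corollary~\ref{cor:hopf}, which combines Theorems~\ref{thm:upper} and~\ref{thm:lower}, the main results of this article. The map $\hopf$ is the Hopf fibration $S^3\to S^2$, composed with the inverse stereographic projection $x\mapsto(\xi(x),\overline{\zeta(x)})$. Its Jacobian has rank two everywhere and its fibers are linked. The constant in item~\ref{it:hopf} does not depend on the square shape of the architecture. It also appears at fixed width and for the Frobenius norm (see Corollaries~\ref{cor:hopf} and~\ref{cor:cost}). In contrast to \cite{BJK} we put no bound on the biases, and we make no claim at the critical value itself.

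Here is an informal explanation of the constant. Suppose that a block of layers acts as $\diag(\Lambda,\Lambda,\eta)$ with $\Lambda^2\eta<1$, so that three-dimensional volume shrinks. With $2n$ blocks we stretch a solid torus to length $\Lambda^{2n}$ while its thickness drops to $(\Lambda\eta)^n$. We then collapse the fibers. This turns the disc spanned by the torus into a huge sphere, and the torus into a tiny patch on this sphere. With $3n$ further blocks we expand the patch while the sphere shrinks. Both end up with size $(\Lambda^4\eta)^n$. Hence $\Lambda^4\eta>1$ suffices, and the infimum of $2\Lambda^2+\eta^2$ under this condition is $5\cdot2^{-4/5}$. Theorem~\ref{thm:lower} shows that no DNN can do better.

The closest earlier work is Jacot~\cite{Jacot}. He studies the least squared parameter norm per layer that is needed to represent a piecewise linear map exactly, in the limit of infinite depth. He bounds it from below by the Jacobian rank and from above by the least dimension of a Euclidean space through which the map factors, and he leaves open whether it is an integer. Ongie \& Parhi~\cite{OP} extend the lower bound to Lipschitz maps. Item~\ref{it:affine} transfers Jacot's two arguments to bounds on the individual weights and serves only as a calibration. For the Hopf map these arguments give the interval $[2,3]$. Further links between norm constraints and low rank are due to Golowich et al.~\cite{GRS} and Timor et al.~\cite{TVS}. For trading weight size against depth we refer to \cite[Proposition~A.1]{PGEB}, and for limitations of networks with dense computational graphs to \cite{RJL}. We are not aware of an earlier example in which a threshold of this kind is shown to be a non-integer.

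Section~\ref{sec:dnns} develops a calculus for DNNs with small weights. Section~\ref{sec:separate} proves the upper and the lower bound for the Hopf map. Section~\ref{sec:overall} deduces Theorem~\ref{thm:intro} and two variants of it.

\section{Deep neural networks (DNNs) with small weights}\label{sec:dnns}

This section collects elementary tools. The use of neurons as registers in Section~\ref{subsec:programs} is standard for narrow DNNs (cf., e.g., \cite{HS,KL}), and Lemma~\ref{lem:mcshane} uses the approximants of \cite[Lemma~3.1]{BJK}. Lemma~\ref{lem:embed} plays the role of \cite[Lemma~2.30]{BJK}. The rounding maps in Section~\ref{subsec:rounding} are a variant of the deformation of Federer \& Fleming~\cite{FF}.

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, the $\ell^1$, and the maximum norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|=\sup_{x\in D}|f(x)|$ with $D=[-2,2]^d$. The rectifier $z\mapsto z_+$ acts on each coordinate. We identify $\C$ with $\R^2$ and, for $n\le W$, the space $\R^n$ with $\R^n\times\{0\}\subseteq\R^W$. Matrices are padded with zeros accordingly.

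\subsection{DNNs and their volume factors}

\begin{definition}
A DNN with architecture $(l_0,\dots,l_L)$ consists of weight matrices $A_j\in\R^{l_j\times l_{j-1}}$ and biases $b_j\in\R^{l_j}$, $j\in\{1,\dots,L\}$. Its depth is $L$ and its width is $\max_jl_j$. Its realization is $T_L\circ\dots\circ T_1$, where $T_j(z)=(A_jz+b_j)_+$ for $j<L$ and $T_L(z)=A_Lz+b_L$. For a matrix $A$ with singular values $\sigma_1\ge\sigma_2\ge\dots$ we put
\begin{equation}
J_k(A)=\sigma_1\cdots\sigma_k,\qquad \mu(A)=J_2(A)J_3(A)=\sigma_1^2\sigma_2^2\sigma_3,
\end{equation}
and we put $\kappa_0=5\cdot2^{-4/5}$.
\end{definition}

The rectifier is $1$-Lipschitz, so $T_j$ multiplies $k$-dimensional volumes by at most $J_k(A_j)$. For $\tau\ge\max\{d,m\}$ all weight matrices of the DNNs which define $\cN_\tau(c)$ have Frobenius norm at most $c$.

\begin{lemma}\label{lem:matrices}
\begin{enumerate}[label=(\roman*)]
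\item Every matrix $A$ satisfies $J_k(A)\le(\|A\|_F^2/k)^{k/2}$ and $\mu(A)\le(\|A\|_F^2/\kappa_0)^{5/2}$.
\item Let $c>0$ and $n_1,\dots,n_k\in\N$, and assume that $W=n_1+\dots+n_k$ is divisible by a power of two which is at least $k$. Then some $A\in[-c/W,c/W]^{W\times W}$ has the nonzero singular values $c\sqrt{n_i/W}$, $i\in\{1,\dots,k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:matrices}]
For (i) apply the inequality between the arithmetic and the geometric mean to $\sigma_1^2,\dots,\sigma_k^2$ and to $\sigma_1^2/2,\sigma_1^2/2,\sigma_2^2/2,\sigma_2^2/2,\sigma_3^2$. For (ii) note that Sylvester's Hadamard matrices provide $k$ orthogonal vectors in $\{-c/W,c/W\}^W$. Use the $i$-th of them $n_i$ times as a row of $A$.
\end{proof}

\subsection{Programs}\label{subsec:programs}

\begin{definition}
An operation on $W$ registers is a map $\R^W\to\R^W$ which replaces one coordinate of $z$ by $\ell(z)$ or by $\ell(z)_+$, where $\ell$ is affine. Let $B\in\N$ and $n,n'\le W$. A map $\R^n\to\R^{n'}$ is a \emph{program of size $B$} if it is the restriction of a composition of at most $B$ operations in which all coefficients, except for the constant terms, lie in $[-B,B]$.
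\end{definition}

Maxima, minima, and absolute values take a bounded number of operations. It is essential that constant terms do not count towards the size. In particular, if $F$ is a program of size $B$, then so is $sF(\cdot/s)$ for every $s>0$.

\begin{lemma}\label{lem:mcshane}
Let $K\subseteq\R^n$ be compact. Then every $f\in C(K,\R^{n'})$ is a uniform limit on $K$ of programs on $n+n'+2$ registers.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:mcshane}]
We may assume that $f$ is Lipschitz continuous. By \cite[Lemma~3.1]{BJK} each component $f_a$ is then a uniform limit of functions $x\mapsto\max_{y\in\mathcal M}[f_a(y)-\lambda|x-y|_1]$ with $\mathcal M\subseteq K$ finite. We evaluate the terms one after the other. This takes $n$ registers for $x$, $n'$ for the running maxima, one for the current term, and one for intermediate results.
\end{proof}

\subsection{Amplification}

\begin{definition}
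A set $\cA\subseteq\R^{W\times W}$ is \emph{admissible} if it is the closed unit ball of a norm and is invariant under transposition. We then fix $\gamma\in(0,1]$ with $[-\gamma,\gamma]^{W\times W}\subseteq\cA$. A \emph{step} is a map $z\mapsto(Az+b)_++b'$ with $A\in\cA$ and $b,b'\in\R^W$. We denote by $\cC_q$ the set of all maps $\R^n\to\R^{n'}$, $n,n'\le W$, which agree on each compact set with some composition of $q$ steps.
\end{definition}

\begin{lemma}\label{lem:calculus}
Let $\cA\subseteq\R^{W\times W}$ be admissible. Then
\begin{enumerate}[label=(\roman*)]
\item every $A\in\cA$, viewed as a linear map, belongs to $\cC_1$,
\item if $t,t'>0$, $tF\in\cC_q$, and $t'F'\in\cC_{q'}$, then $tt'(F'\circ F)\in\cC_{q+q'}$, and
\item every program $F$ of size $B$ on $W$ registers satisfies $(\gamma/B)^BF\in\cC_B$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
On a compact set the rectifier can be switched off in any chosen coordinates by adding a large constant to these coordinates of $b$ and subtracting it from those of $b'$. This proves (i). It also shows that $\gamma/B$ times an operation with coefficients in $[-B,B]$ belongs to $\cC_1$. If $T$ is a step, then so is $tT(\cdot/t)$. Hence $tt'F'(\cdot/t)\in\cC_{q'}$, and composing with $tF$ proves (ii). Item (iii) follows from (ii) after padding $F$ with trivial operations.
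\end{proof}

\begin{lemma}\label{lem:amplify}
Let $\cA\subseteq\R^{W\times W}$ be admissible, let $A\in\cA$ be invertible, let $k\le W$ and $B\in\N$, and put $a_i=J_k(A)^{1/k}$ for $i\le k$ and $a_i=\sigma_i(A)$ for $i>k$. Then there is $t>0$ such that for every $N\in\N$ there is $q\in\N$ with the following property. For every program $F$ of size $B$ on $W$ registers and every diagonal matrix $E$ with $0\le E_{ii}\le ta_i^{2kN}$ for all $i$ it holds that $E\circ F\in\cC_q$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Write $A^\top A=O\diag(\sigma_i^2)O^\top$ with $O$ orthogonal, and let $S$ permute the first $k$ coordinates cyclically. Then
\begin{equation}
\bigl[(\gamma S)(\gamma O^\top)(A^\top A)^N(\gamma O)\bigr]^k=\gamma^{3k}\diag(a_i^{2kN})
\end{equation}
is a product of $k(2N+3)$ elements of $\cA$. Precede it by $(\gamma/B)^BF$ and follow it by a diagonal matrix with entries in $[0,\gamma]$. Lemma~\ref{lem:calculus} yields the claim with $t=\gamma^{3k+1}(\gamma/B)^B$.
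\end{proof}

Invertible matrices are dense in $\cA$. Since we only impose strict inequalities on singular values, invertibility is never a restriction below.

\subsection{Embedding DNNs in square architectures}

\begin{definition}
Let $\cA$ be admissible and $\varepsilon>0$. A map $f\in C(D,\R^m)$ is \emph{$(\cA,\varepsilon)$-amplifiable} if there are $t>0$ and $q_0,q_1\in\N$ such that for every $n\in\N$ there are $F\in\cC_{q_0+q_1n}$ and $\lambda\ge t2^n$ with $\|\lambda^{-1}F-f\|\le\varepsilon$.
\end{definition}

\begin{lemma}\label{lem:embed}
Let $\cA\subseteq\R^{W\times W}$ be admissible and let $f$ be $(\cA,\varepsilon)$-amplifiable. Then
\begin{enumerate}[label=(\roman*)]
\item for all large $L$ and all $\lambda\in(0,L+1]$ there is a DNN of depth $L$ and width $W$ with weight matrices in $\cA$ whose realization $g$ satisfies $\|\lambda^{-1}g-f\|\le\varepsilon$, and
\item if $\cA=[-c/W,c/W]^{W\times W}$ and $c'>c$, then for all large $\tau$ there is $g\in\cN_\tau(c')$ with $\|g-f\|\le\varepsilon$.
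\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:embed}]
Let $n$ be maximal with $q=q_0+q_1n\le L-2$ and take the corresponding $F\in\cC_q$. As in the proof of Lemma~\ref{lem:calculus}, add a first step with matrix $\gamma$ times the inclusion of $\R^d$, then $L-q-2$ steps with matrix $\gamma\id$, and a last affine map with matrix $\gamma$ times the projection onto $\R^m$. Merging each offset $b'$ into the next bias gives a DNN of depth $L$ which realizes $\gamma^{L-q}F$ on $D$. As $\gamma^{L-q}t2^n\ge\gamma^{q_1+1}t2^n\ge L+1$ for large $L$, shrinking the last affine map proves (i).

For (ii) apply (i) with $L=\tau-1$ and $\lambda=\lfloor\tau/W\rfloor$. Replace each hidden neuron by $\lambda$ copies and divide all weights and biases by $\lambda$. By induction each copy carries $1/\lambda$ times the original activation, and the new realization is $\lambda^{-1}g$. The weights are bounded by $c/(\lambda W)$, which is at most $c'/\tau$ for large $\tau$. Adding zero neurons finishes the proof of Lemma~\ref{lem:embed}.
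\end{proof}

\subsection{Rounding to cubical grids}\label{subsec:rounding}

Let $s>0$, $t\in\R^W$, and $\delta\in(0,s/2)$. We call the coordinate $z_a$ of $z\in\R^W$ \emph{critical} if $z_a\in t_a+s\Z$. Let $X_k$ be the $k$-skeleton of the cubical grid with vertex set $t+s(\Z+\frac12)^W$. The \emph{rounding map} $\Psi\colon\R^W\to\R^W$ acts on each coordinate separately. A coordinate at distance at least $\delta$ from the critical values is sent to the midpoint between the two neighboring critical values, and $\Psi$ interpolates linearly on the remaining intervals. Thus $|\Psi(z)-z|_\infty\le s$. If no point of a compact set $K$ has more than $k$ critical coordinates, then $\Psi(K)\subseteq X_k$ for all small $\delta$.

\section{Separate analyses of the two bounds for the Hopf map}\label{sec:separate}

In Section~\ref{subsec:upper} we show that the Hopf map is amplifiable as soon as $\mu(A)>1$ for one allowed matrix $A$ (Theorem~\ref{thm:upper}). In Section~\ref{subsec:lower} we prove a converse (Theorem~\ref{thm:lower}). The idea of bounding Hopf invariants in terms of dilations goes back to Gromov~\cite{Gromov78}. For arguments with short fibers, fillings, and cycles modulo two we refer to Guth~\cite{Guth}. Our situation differs in that the DNN is only uniformly close to $\hopf$, may expand areas exponentially, and has to be followed through all of its layers. Proposition~\ref{prop:gromov} is Gromov's filling inequality \cite{Gromov83}, in the form proved in Wenger~\cite{Wenger}.

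\subsection{Analysis of the upper bound}\label{subsec:upper}

\subsubsection{A model for the Hopf map}

Let $\south=(0,0,-1)$ and let $\chi\colon\C\to\R^3$ be the uniformly continuous map with
\begin{equation}
\chi(w)=\bigl(2w\sqrt{1-|w|^2},\ 1-2|w|^2\bigr)\quad\text{for }|w|\le1,\qquad\chi(w)=\south\quad\text{for }|w|\ge1.
\end{equation}
For $p\in\C$ let $\theta(p)=p/|p|$, with $\theta(0)=1$. Since $|\xi|^2+|\zeta|^2=1$, it holds that
\begin{equation}\label{eq:hopfchi}
\hopf(x)=\chi\bigl(\theta(x_1+ix_2)\,\zeta(x)\bigr).
\end{equation}
For $r\ge2$ we define the continuous map $H_r\colon\C\times\R\to\R^3$ by
\begin{equation}
H_r(p,z)=\chi\bigl(\theta(p)\,(|p|_\infty-r+iz)\bigr).
\end{equation}
It equals $\south$ outside a tube around the square loop $\{|p|_\infty=r,\ z=0\}$.

\begin{lemma}\label{lem:model}
Let $r\ge2$ and $\varepsilon>0$. Then there is a program $F_0$ on $8$ registers with $\|H_r\circ F_0-\hopf\|\le\varepsilon$.
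\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:model}]
By Lemma~\ref{lem:mcshane} it is enough to find a continuous map $F_0$ with error at most $\varepsilon/2$. Let $\delta\in(0,1/2)$ and write $x'=x_1+ix_2$. If $|x'|\le\delta$, then $\zeta\notin[0,\infty)$ and $|\zeta|^2\ge1-4\delta^2$. Using the principal logarithm, we define a continuous function $w\colon D\to\C$ by
\begin{equation}
w=\zeta\quad\text{if }|x'|\ge\delta,\qquad
w=-\exp\Bigl(\tfrac{|x'|}{\delta}\log(-\zeta)+\bigl(1-\tfrac{|x'|}{\delta}\bigr)\log r\Bigr)\quad\text{if }|x'|\le\delta.
\end{equation}
Then $|\zeta|\le|w|\le r$, and $w=-r$ where $x'=0$. Hence
$F_0=\bigl((r+\operatorname{Re}w)\,x'/|x'|_\infty,\ \operatorname{Im}w\bigr)$
extends continuously to $D$, and $H_r\circ F_0=\chi(\theta(x')w)$. By \eqref{eq:hopfchi} this equals $\hopf$ where $|x'|\ge\delta$. On the rest of $D$ both maps tend to $\south$ uniformly as $\delta\to0$. This proves Lemma~\ref{lem:model}.
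\end{proof}

\subsubsection{Amplification of the Hopf map}

\begin{theorem}\label{thm:upper}
Let $W\ge8$, let $\cA\subseteq\R^{W\times W}$ be admissible, and assume that $\mu(A)>1$ for some $A\in\cA$. Then $\hopf|_D$ is $(\cA,\varepsilon)$-amplifiable for every $\varepsilon>0$.
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout this proof $C$ denotes absolute constants. Let $\delta\in(0,1/18]$ be small, let $r=300/\delta$, and let $n\in4\N$. The maps \eqref{eq:swap} and \eqref{eq:slide} below are programs on $8$ registers whose size is bounded by an absolute constant $B$, because their parameters occur only in constant terms. Apply Lemma~\ref{lem:amplify} with this $B$ and $k=2$. We have $a_1=a_2\ge a_3$ and $a_1^4a_3=\mu(A)>1$. Choosing $N$ large, we therefore obtain $q\in\N$ and
\begin{equation}
E=\diag(\Lambda,\Lambda,\eta),\qquad\Lambda\ge4,\qquad\Lambda^4\eta=2,
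\end{equation}
such that each of these programs, followed by $E$, belongs to $\cC_q$. We call such a composition a \emph{round}. Note that $\eta/\Lambda\le1/512$. We now follow an arbitrary initial state $(p_0,z_0)\in\C\times\R$ through four stages.

\emph{Stage 1: stretching the tube.} Given parameters $R,\alpha,\beta>0$ with $R\ge\alpha+2\beta$, the cross-section coordinate of a state $(p,z)$ is
\begin{equation}
w=\bigl((|p|_\infty-R)/\alpha,\ z/\beta\bigr)\in\R^2=\C.
\end{equation}
Let $[\cdot]_T$ denote coordinatewise clipping to $[-T,T]$ and consider the program
\begin{equation}\label{eq:swap}
p'=[p]_T\quad\text{with }T=R-\alpha-\beta+[z]_\beta,\qquad z'=\bigl[|p|_\infty-R\bigr]_\alpha.
\end{equation}
Let $w'$ be the cross-section coordinate of $(p',z')$ for the parameters $(R-\alpha-\beta,\beta,\alpha)$. Then $w_2'=[w_1]_1$. If $|w_1|<1$, then $|p|_\infty>R-\alpha\ge T\ge0$, so that $|p'|_\infty=T$ and $w_1'=[w_2]_1$. Consequently,
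\begin{equation}\label{eq:swapprop}
\begin{aligned}
|w|_\infty<1&\quad\Longrightarrow\quad w'=(w_2,w_1)\ \text{ and }\ |p'-p|_\infty\le2(\alpha+\beta),\\
|w|_\infty\ge1&\quad\Longrightarrow\quad|w'|_\infty\ge1.
\end{aligned}
\end{equation}
After applying $E$ we use the parameters $(\Lambda(R-\alpha-\beta),\Lambda\beta,\eta\alpha)$, which leaves $w'$ unchanged.

We start with $(R_0,\alpha_0,\beta_0)=(r,1,1)$ and perform $2n$ such rounds. The parameters after $j$ rounds satisfy $\alpha_j=\beta_j=(\Lambda\eta)^{j/2}$ for even $j$, and $\alpha_j+\beta_j\le2\Lambda^j(\eta/\Lambda)^{\lfloor j/2\rfloor}$ for all $j$. Thus $\sum_j(\alpha_j+\beta_j)\Lambda^{-j}\le5$ and $R_j\ge(r-5)\Lambda^j\ge\alpha_j+2\beta_j$. Denote the final state by $(p,z)$, its cross-section coordinate by $w$, and the final parameters by $(R,\rho,\rho)$, so that
\begin{equation}\label{eq:scales}
R\ge(r-5)\Lambda^{2n},\qquad\rho=(\Lambda\eta)^n\le\Lambda^{2n}.
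\end{equation}
Let $w_0=|p_0|_\infty-r+iz_0$. If $|w_0|_\infty\ge1$, then $|w|_\infty\ge1$ by \eqref{eq:swapprop}. Otherwise \eqref{eq:swapprop} gives $w=w_0$ and $|\theta(p)-\theta(p_0)|\le C\sum_j(\alpha_j+\beta_j)/R_j\le C\delta$. With $\omega$ the modulus of continuity of $\chi$, we obtain in both cases
\begin{equation}\label{eq:stage1}
|\chi(\theta(p)w)-H_r(p_0,z_0)|\le\omega(C\delta).
\end{equation}

\emph{Stage 2: collapsing the fibers.} Put $u=|p|_\infty-R+iz=\rho w$. Let $e_1,\dots,e_M$ be a $\delta$-net of $\{e\in\C\colon|e|_\infty=1\}$ for the $\ell^1$-norm. Define $v\in\R^2$ and $h\ge0$ by
\begin{equation}
v_a=\max_{1\le j\le M}\bigl[(\theta(e_j)u)_a-(|p-Re_j|_1-2\delta R)_+\bigr],\quad a\in\{1,2\},\qquad h=(|u|_\infty-\delta R/8)_+.
\end{equation}
We claim that
\begin{equation}\label{eq:twist}
|u|\le\delta R/2\quad\Longrightarrow\quad|v-\theta(p)u|\le9\delta|u|.
\end{equation}
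Indeed, if $|u|\le\delta R/2$, then some $j$ satisfies $|p-Re_j|_1\le2\delta R$, and its term equals $(\theta(e_j)u)_a\ge-|u|$. Every $j$ with $|p-Re_j|_1>3\delta R$ has a term smaller than $|u|-\delta R\le-|u|$. All remaining $j$ satisfy $|\theta(e_j)-\theta(p)|\le6\delta$. Hence $|v_a-(\theta(p)u)_a|\le6\delta|u|$, which gives \eqref{eq:twist}.

The new state is
\begin{equation}
y=(v_1+\rho,\ v_2+\rho,\ 0)+\bigl(h-\min\{v_1+\rho,\ v_2+\rho,\ 0\}\bigr)(1,1,1)\in[0,\infty)^3.
\end{equation}
The map $(p,z)\mapsto y$ is a program on $8$ registers (two each for $p$, $u$, $v$, and intermediate results). Its size depends on $\delta$ but not on $n$. Note that $\min_iy_i=h$ and $\max_iy_i\ge\max\{h,|v|_\infty-\rho\}$. Suppose that $h>0$. If $|u|\le\delta R/2$, then $|v|\ge|u|/2\ge\delta R/16$ by \eqref{eq:twist}. Otherwise $h\ge\delta R/5$. In both cases $\max_iy_i\ge\delta R/23-\rho$. By \eqref{eq:scales} and the choice of $r$,
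\begin{equation}\label{eq:far}
\min\nolimits_iy_i=0\qquad\text{or}\qquad\max\nolimits_iy_i\ge10\Lambda^{2n}.
\end{equation}

Let $K_\rho=(0,2\rho)^2\times\{0\}$ and define
\begin{equation}
Y_\rho(y)=\chi(y_1/\rho-1,\ y_2/\rho-1)\quad\text{for }y\in K_\rho,\qquad Y_\rho(y)=\south\quad\text{for }y\notin K_\rho.
\end{equation}
If $h>0$, then $y\notin K_\rho$ and $|w|>\delta R/(8\rho)\ge1$, so $Y_\rho(y)=\south=\chi(\theta(p)w)$. If $h=0$, then $Y_\rho(y)=\chi(v/\rho)$ and \eqref{eq:twist} applies. In this case $\chi(v/\rho)$ and $\chi(\theta(p)w)$ both equal $\south$ when $|w|\ge2$, and they differ by at most $\omega(18\delta)$ when $|w|<2$. Together with \eqref{eq:stage1} this shows that
\begin{equation}\label{eq:stage2}
|Y_\rho(y)-H_r(p_0,z_0)|\le2\omega(C\delta).
\end{equation}

\emph{Stage 3: expanding the patch.} For $\varrho>0$ consider the program
\begin{equation}\label{eq:slide}
G_\varrho(y)=\bigl(\nu+(2\varrho-b)_+,\ y_1,\ \nu+(b-2\varrho)_+\bigr),\qquad\nu=\min\{y_2,y_3\},\quad b=y_2-y_3.
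\end{equation}
Up to a permutation of the axes, it is a translation of $b$ in the coordinates $(y_1,\nu,b)\in[0,\infty)^2\times\R$. So it is a bijection of $[0,\infty)^3$ which preserves $\min_iy_i$. On $K_\varrho$ it is the quarter turn $(y_1,y_2,0)\mapsto(2\varrho-y_2,y_1,0)$, and hence it also preserves the complement of $K_\varrho$. Since $y_2=\nu+b_+$ and $y_3=\nu+(-b)_+$, we further have
\begin{equation}\label{eq:cyclic}
|G_\varrho(y)-(y_3,y_1,y_2)|_\infty\le2\varrho.
\end{equation}
The map $E$ is a bijection of $[0,\infty)^3$ which preserves the condition $\min_iy_i=0$ and dilates $K_\varrho$ onto $K_{\Lambda\varrho}$.

We apply the rounds $E\circ G_{\Lambda^j\rho}$ for $j=0,\dots,3n-1$ to $y$ and call the result $2^n\hat y$. Here $\Lambda^{3n}\rho=(\Lambda^4\eta)^n=2^n$, and the number $3n$ of quarter turns is divisible by four. Therefore
\begin{equation}\label{eq:stage3}
Y_1(\hat y)=Y_\rho(y).
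\end{equation}
If $\min_iy_i=0$, then $\min_i\hat y_i=0$. Otherwise we follow the large coordinate from \eqref{eq:far} along the cyclic permutation in \eqref{eq:cyclic}. In round $j$ it loses at most $2\Lambda^j\rho$ and is then multiplied by $\Lambda$ or by $\eta$. The factor $\eta$ occurs exactly once in any three consecutive rounds. The final value of this coordinate is therefore at least
\begin{equation}
10\Lambda^{2n}(\Lambda^2\eta)^n-2\cdot2^n\sum_{l=1}^{3n}(\eta/\Lambda)^{\lfloor l/3\rfloor}\ge4\cdot2^n.
\end{equation}
Thus $\hat y$ lies in the set $\Omega=\{y\in[0,\infty)^3\colon\min_iy_i=0\text{ or }\max_iy_i\ge4\}$.

\emph{Stage 4: reading out.} On $\Omega$ the map $Y_1$ agrees with the continuous map
\begin{equation}
\Phi(y)=\south+(1-y_3)_+\bigl(\chi(y_1-1,y_2-1)-\south\bigr).
\end{equation}
On $[0,\infty)^3$ we have $\Phi(y)=\Phi([y]_2)$. Lemma~\ref{lem:mcshane} hence provides a program $F_1$ on $8$ registers with $|F_1-\Phi|\le\varepsilon/3$ on $[0,\infty)^3$. The last stage is the program $2^nF_1(\cdot/2^n)$.

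Now fix $\delta$ with $2\omega(C\delta)\le\varepsilon/3$ and start from $(p_0,z_0)=F_0(x)$, where $F_0$ is given by Lemma~\ref{lem:model} with $\varepsilon/3$. By \eqref{eq:stage2} and \eqref{eq:stage3} the composition $F$ of $F_0$ and the four stages satisfies $\|2^{-n}F-\hopf\|\le\varepsilon$. It consists of $5n$ rounds and three programs whose sizes do not depend on $n$. By Lemma~\ref{lem:calculus} there are $t>0$ and $q_0\in\N$, independent of $n\in4\N$, with $tF\in\cC_{q_0+5qn}$. This proves Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Analysis of the lower bound}\label{subsec:lower}

In this subsection $C$ denotes absolute constants. Chains are singular Lipschitz chains with coefficients in $\Z_2$, and homology is taken with these coefficients. Lengths, areas, and volumes are those of parametrizations, so they count multiplicities. Compact manifolds are regarded as chains by triangulating them. The choice of the triangulation of a curve is immaterial, since two choices differ by the boundary of a chain of area zero.

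\subsubsection{Gromov's filling inequality}

\begin{prop}[\cite{Gromov83,Wenger}]\label{prop:gromov}
There is an absolute constant $C$ such that for every $W\in\N$ every $2$-cycle $Z$ in $(\R^W,|\cdot|_\infty)$ bounds a $3$-chain of volume at most $C\area(Z)^{3/2}$.
\end{prop}

From now on all measurements are Euclidean. Since $|\cdot|_\infty\le|\cdot|\le\sqrt W|\cdot|_\infty$, the bound then reads $CW^{3/2}\area(Z)^{3/2}$.

\subsubsection{Fillings of generic fibers}

Let $V=\{x\in\R^3\colon|\zeta(x)|\le1/2\}$. This is a smooth solid torus with coordinates $\theta(x_1+ix_2)$ and $\zeta(x)$. It lies in the ball of radius $\sqrt3$ and hence in $D=[-2,2]^3$. On $V$ we have $\hopf_3\ge1/2$, and on $\partial V$ we have $|(\hopf_1,\hopf_2)|=\sqrt3/2$. The origin is a regular value of $(\hopf_1,\hopf_2)|_V$, and its preimage is the unit circle $\Gamma_*$ in the plane $\{x_3=0\}$.

The fibers of a DNN close to $\hopf$ may be exponentially long. The next lemma shows that their images in a hidden layer nevertheless have small fillings.

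\begin{lemma}\label{lem:fill}
Let $W\ge3$ and $N\ge1$, let $a,v,P>0$ satisfy $v\le a^{3/2}$, and let $h\colon\R^3\to\R^W$ and $F\colon\R^W\to\R^2$ be smooth maps whose derivatives satisfy $J_2(h')\le a$, $J_3(h')\le v$, and $J_2(F')\le P$ everywhere. Assume that $G=F\circ h|_V$ satisfies $|G|>1/2$ on $\partial V$, and let $y$ be uniformly distributed on $\{y\in\R^2\colon|y|\le1/2\}$. Then, with probability at least $1-1/N$, the point $y$ is a regular value of $G$ and the image under $h$ of $\Gamma_y=G^{-1}(y)$ bounds a $2$-chain $\Sigma$ with
\begin{equation}\label{eq:fill}
\area(\Sigma)^{3/2}\le CN^3W^{9/2}avP.
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:fill}]
We construct two fillings and use the smaller one.

\emph{The cone filling.} Every smooth $\phi\colon\R^W\to\R^2$ satisfies
\begin{equation}\label{eq:coarea}
\int_{\R^2}\len\bigl(h(V\cap(\phi\circ h)^{-1}(u))\bigr)\,du\le\vol(V)\,v\,\sup J_2(\phi').
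\end{equation}
Indeed, by the coarea formula the left side equals $\int_V|h^*(d\phi_1\wedge d\phi_2)|\,|h'e|$, where $e$ is a unit vector tangent to the fiber. At each point the integrand equals $|h^*(d\phi_1\wedge d\phi_2\wedge\psi)|$ for a unit covector $\psi$ with $\psi(h'e)=|h'e|$, and this is at most $vJ_2(\phi')$. Taking $\phi=F$ gives
\begin{equation}\label{eq:length}
\mathbb E[\len(h(\Gamma_y))]\le CvP.
\end{equation}
For almost every $y$ the set $\Gamma_y$ is a closed $1$-manifold in the interior of $V$. Coning off each component fills $h(\Gamma_y)$ with area at most $\len(h(\Gamma_y))^2$.

\emph{The grid filling.} Let $K$ be the union of $\partial V$ with two fixed smooth discs whose boundaries generate $H_1(\partial V)$. By Sard's theorem, for almost every $y$ the set
\begin{equation}
S_y=\{x\in V\colon G_2(x)=y_2,\ G_1(x)\ge y_1\}
\end{equation}
is a compact surface whose boundary consists of $\Gamma_y$ and a cycle in $\partial V$. The latter bounds a chain $S_y'$ in $K$, so $\partial(S_y+S_y')=\Gamma_y$.

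We use Section~\ref{subsec:rounding} with $s=P^{-1/2}$ and with $t$ uniformly distributed on $[0,s)^W$ and independent of $y$. By Sard's theorem the following holds almost surely. No point of $h(V)$ has four critical coordinates, no point of $h(K\cup S_y)$ has three, and no point of $h(\Gamma_y)$ has two. The curve $h(\Gamma_y)$ is transversal to the critical hyperplanes. For $k\ne l$ the set of all $x\in V$ for which $h_k(x)$ and $h_l(x)$ are critical is a compact $1$-manifold with boundary in $\partial V$, and it is transversal to $S_y$.

For small $\delta$ the chain $\Psi h(S_y+S_y')$ then lies in $X_2$ and has its boundary $\Psi h(\Gamma_y)$ in $X_1$. Its class in $H_2(X_2,X_1)$ is a cellular chain $\sum_ec_ee$, where $c_e\in\Z_2$ is the local degree over the center of the square $e$. The boundary of this cellular chain is homologous to $\Psi h(\Gamma_y)$ within $X_1$, and $2$-chains in $X_1$ have area zero. Hence $\Psi h(\Gamma_y)$ has a filling of area $s^2\#\{e\colon c_e=1\}$.

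To count these squares, let $e^*$ be the closed $(W-2)$-dimensional cube of side $s$ which is orthogonal to $e$ and has the same center. It contains the preimage of this center under $\Psi$. Call $e$ \emph{bad} if $e^*$ contains a point of $h(K)$, or a point of $h(V)$ with three critical coordinates. Each such point lies in at most six of the cubes $e^*$. The area formula, applied to pairs and to triples of coordinates of $h$, therefore gives
\begin{equation}\label{eq:bad}
\mathbb E[\#\{e\colon e\text{ is bad}\}]\le C\bigl(W^2as^{-2}+W^3vs^{-3}\bigr).
\end{equation}

Suppose that $e$ is not bad. Then $\beta_e=V\cap h^{-1}(e^*)$ avoids $\partial V$ and the preimage of the boundary of $e^*$. So it is a closed $1$-manifold, and it does not depend on $y$. For small $\delta$ the points of $S_y\cup K$ which $\Psi h$ sends to the center of $e$ are those of $S_y\cap\beta_e$, and $\Psi h|_{S_y}$ is a local homeomorphism into $e$ at each of them. Thus $c_e$ is the parity of $\#(S_y\cap\beta_e)$. By the definition of $S_y$ this is the parity of the winding number of $G(\beta_e)$ around $y$.

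Let $\lambda_e=\len(h(\beta_e))$. Coning off $h(\beta_e)$ and applying $F$ shows that $G(\beta_e)$ bounds a planar chain of area at most $P\lambda_e^2$. The winding number is even unless $y$ lies in the image of this chain. Given $t$, the probability of $c_e=1$ is therefore at most $C\min\{1,P\lambda_e^2\}\le C\lambda_e/s$. Moreover, \eqref{eq:coarea} for the projections $\phi$ onto pairs of coordinates gives $\mathbb E[\sum_e\lambda_e]\le CW^2vs^{-2}$. Combining this with \eqref{eq:bad} yields
\begin{equation}
\mathbb E\bigl[s^2\#\{e\colon c_e=1\}\bigr]\le CW^3(a+v\sqrt P).
\end{equation}

It remains to connect $h(\Gamma_y)$ with $\Psi h(\Gamma_y)$. For small $\delta$ the length of $\Psi h(\Gamma_y)$ is at most $s$ times the number of crossings of $h(\Gamma_y)$ with critical hyperplanes. The mean of this bound over $t$ is at most $\sqrt W\len(h(\Gamma_y))$. The area of the linear homotopy between the two cycles is at most $\sqrt Ws$ times the sum of their lengths. By \eqref{eq:length} this has mean at most $CWsvP=CWv\sqrt P$.

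\emph{Conclusion.} By Markov's inequality, with probability at least $1-1/N$ one of the two fillings has area at most $CN^2W^3\mathfrak m$, where $\mathfrak m=\min\{(vP)^2,\ a+v\sqrt P\}$. If $v\sqrt P\le a$, then $\mathfrak m^{3/2}=\mathfrak m^{1/2}\mathfrak m\le2avP$. Otherwise
\begin{equation}
\mathfrak m^{3/2}=\mathfrak m^{1/6}\mathfrak m^{4/3}\le(vP)^{1/3}(2v\sqrt P)^{4/3}=2^{4/3}v^{5/3}P\le2^{4/3}avP.
\end{equation}
This establishes \eqref{eq:fill} and proves Lemma~\ref{lem:fill}.
\end{proof}

\subsubsection{An obstruction to approximation}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $g\colon\R^3\to\R^3$ be the realization of a DNN of width $W$ with weight matrices $A_1,\dots,A_L$, and assume that $\|g-\hopf\|\le1/20$. Then
\begin{equation}\label{eq:lower}
\max_{1\le j\le L}\Bigl[\sigma_1(A_j)^5\prod_{i\ne j}\mu(A_i)\Bigr]\ge\frac1{CL^4W^6}.
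\end{equation}
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Throughout this proof let $M$ be the left side of \eqref{eq:lower}. Pad all hidden layers to width $W$, perturb the matrices so that they have full rank, and replace the rectifier by a uniformly close smooth function with derivative in $[0,1]$. We can do this while keeping $\|g-\hopf\|\le1/10$. Since $M$ is continuous in the matrices, it suffices to prove \eqref{eq:lower} in this situation.

For $j\in\{0,\dots,L\}$ write $g=F_j\circ h_j$ with $h_j=T_j\circ\dots\circ T_1$ and $F_j=T_L\circ\dots\circ T_{j+1}$, and put
\begin{equation}
a_j=\prod_{i\le j}J_2(A_i),\quad v_j=\prod_{i\le j}J_3(A_i),\quad P_j=\prod_{i>j}J_2(A_i),\quad Q_j=\prod_{i>j}J_3(A_i).
\end{equation}
These numbers are positive, $v_j\le a_j^{3/2}$, and $a_jv_jP_jQ_j=\prod_i\mu(A_i)$. We apply Lemma~\ref{lem:fill} with $N=L+2$ to $h_j$ and the first two components of $F_j$. The map $G=(g_1,g_2)|_V$ is the same for all $j$. A union bound hence gives one regular value $y$ with $|y|\le1/2$, its fiber $\Gamma=G^{-1}(y)$, and chains $\Sigma_0,\dots,\Sigma_L$ with
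\begin{equation}\label{eq:sigmas}
\partial\Sigma_j=h_j(\Gamma),\qquad\area(\Sigma_j)^{3/2}\le CL^3W^{9/2}a_jv_jP_j.
\end{equation}
The half-space $U=\{z\in\R^3\colon z_3\ge1/4\}$ contains $g(V)$. After applying nearest point projections we may assume that $\Sigma_0$ lies in $D$ and that $\Sigma_L$ lies in $U$.

For $j\ge1$ the chain $Z_j=T_j(\Sigma_{j-1})+\Sigma_j$ is a cycle of area at most $J_2(A_j)\area(\Sigma_{j-1})+\area(\Sigma_j)$. Let $B_j$ be a filling of $Z_j$ as in Proposition~\ref{prop:gromov}. By \eqref{eq:sigmas},
\begin{equation}
\vol(F_j(B_j))\le CL^3W^6\Bigl(\frac{J_2(A_j)^{3/2}}{J_3(A_j)}+1\Bigr)\prod_{i=1}^L\mu(A_i)\le CL^3W^6M.
\end{equation}
Here we used $\mu(A_j)\le J_2(A_j)^{5/2}\le\sigma_1(A_j)^5$. Suppose that \eqref{eq:lower} fails for a sufficiently large absolute constant. Then the images of the chains $F_j(B_j)$ and $F_j(\Sigma_j)$ together have smaller Lebesgue measure than a ball of radius $1/5$. So they all miss some point $o$ with $|o|<1/5$. Since
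\begin{equation}
\partial F_j(B_j)=F_{j-1}(\Sigma_{j-1})+F_j(\Sigma_j),
\end{equation}
the chains $g(\Sigma_0)$ and $\Sigma_L$ define the same class in $H_2(\R^3\setminus\{o\},U)$. This class is zero because $\Sigma_L$ lies in $U$.

We now compute the class in a second way. The linear homotopy between $G-y$ and $(\hopf_1,\hopf_2)$ has no zeros on $\partial V$, since $1/2+1/10<\sqrt3/2$. Hence $\Gamma+\Gamma_*=\partial\Sigma'$ for a chain $\Sigma'$ in $V$. Let $\Sigma_*$ be the flat unit disc bounded by $\Gamma_*$. The cycle $\Sigma_0+\Sigma_*+\Sigma'$ is a boundary in $D$. Since $|g|\ge9/10$ on $D$ and $g(V)\subseteq U$, we obtain $[g(\Sigma_0)]=[g(\Sigma_*)]$. The linear homotopy from $g$ to $\hopf$ shows that this equals $[\hopf(\Sigma_*)]$.

By \eqref{eq:hopfchi}, the map $\hopf$ sends $\Gamma_*$ to the north pole and sends the interior of $\Sigma_*$ homeomorphically onto the rest of $S^2$. Thus $[\hopf(\Sigma_*)]$ is the image of the generator of $H_2(\R^3\setminus\{o\})$. It is nonzero because $U$ is contractible. This contradiction proves Theorem~\ref{thm:lower}.
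\end{proof}

\section{Overall analysis of the critical weight size}\label{sec:overall}

We now prove Theorem~\ref{thm:intro}. Proposition~\ref{prop:affine} follows the pattern of \cite[Theorem~1]{Jacot}. The first half of Proposition~\ref{prop:tree} is an approximate version of the principle that maps of area zero on simply connected domains factor through trees (cf., e.g., Wenger \& Young~\cite{WY}).

\subsection{Affine maps and universal approximation}

\begin{prop}\label{prop:affine}
Let $f\in C(D,\R^m)$. Then $\kappa(f)\le\min\{d,m\}$. If $f$ is not constant, then $\kappa(f)\ge1$. If $f$ is affine of rank $k$, then $\kappa(f)=k$.
\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:affine}]
Constant maps have $\kappa=0$. Suppose that $f$ is a uniform limit of maps $F_1\circ F_0$ with programs $F_0\colon\R^d\to\R^k$ and $F_1\colon\R^k\to\R^m$. This holds for affine maps of rank $k\ge1$, and by Lemma~\ref{lem:mcshane} it holds for all $f$ with $k=\min\{d,m\}$. Let $c^2>k$ and $\varepsilon>0$. For a large multiple $W$ of $k2^k$, Lemma~\ref{lem:matrices} gives a matrix with $J_k>1$ in $\cA=[-c/W,c/W]^{W\times W}$. By Lemma~\ref{lem:amplify} the map $2\id_{\R^k}$ belongs to some $\cC_q$. Composing $F_0$, $n$ copies of this map, and $2^nF_1(\cdot/2^n)$ shows that $f$ is $(\cA,\varepsilon)$-amplifiable. Lemma~\ref{lem:embed} hence yields $\kappa(f)\le k$.

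Now let $c^2<k$. By Lemma~\ref{lem:matrices}, maps in $\cN_\tau(c)$ multiply $k$-dimensional volumes by at most $(c^2/k)^{k(\tau-1)/2}$, which tends to zero. For $k=1$ all limits are therefore constant. If $f$ is affine of rank $k$, then there are affine maps $\iota$ from the closed unit ball of $\R^k$ to $D$ and $\pi\colon\R^m\to\R^k$ with $\pi\circ f\circ\iota=\id$. For $g$ close to $f$, Brouwer's theorem shows that the image of $\pi\circ g\circ\iota$ contains the ball of radius $1/2$. This contradicts the volume bound for large $\tau$, so $\kappa(f)\ge k$.
\end{proof}

\subsection{Maps which factor through trees}

We call $f\in C(D,\R^m)$ \emph{tree-like} if it is a uniform limit of maps $\phi\circ\pi$, where $X$ is a finite tree and $\pi\colon D\to X$ and $\phi\colon X\to\R^m$ are continuous.

\begin{prop}\label{prop:tree}
Let $f\in C(D,\R^m)$. If $\kappa(f)<2$, then $f$ is tree-like. If $f$ is tree-like, then $\kappa(f)\in\{0,1\}$.
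\end{prop}
\begin{proof}[Proof of Proposition~\ref{prop:tree}]
Let $\varepsilon>0$ and assume first that $\kappa(f)<2$. Subdivide $D$ into cubes on which $f$ oscillates by at most $\varepsilon$, and let $S$ be the $2$-skeleton of the subdivision. It is simply connected. By Lemma~\ref{lem:matrices} there is a realization $g$ with $\|g-f\|\le\varepsilon$ such that $g(S)$ has area less than $\varepsilon^2/m^2$. We use Section~\ref{subsec:rounding} in $\R^m$ with $s=\varepsilon$. Averaging over $t$ shows that for some $t$ no point of $g(S)$ has two critical coordinates. Then $\Psi\circ g$ maps $S$ into the graph $X_1$ for small $\delta$. It lifts to a map $\pi$ into the universal covering of $X_1$, which is a locally finite tree. Let $\phi$ be the covering map.

We extend $\pi$ inductively over the cubes of dimension at least three. The image of the boundary of such a cube is a compact connected subset of a tree. It is therefore contractible, and we can extend $\pi$ without enlarging this image. So for every $x\in D$ there is $x'\in S$ in the same cube with $\pi(x)=\pi(x')$. This gives $\|\phi\circ\pi-f\|\le(\sqrt m+2)\varepsilon$, and $\pi(D)$ lies in a finite subtree. Hence $f$ is tree-like.

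Assume now that $f$ is tree-like and let $c>1$. Choose $X,\pi,\phi$ such that $\|\phi\circ\pi-f\|\le\varepsilon$ and $\phi$ oscillates by at most $\varepsilon$ on each edge. Fix a root. For an edge $i$ let $I(i)$ be the set of the other edges on the path from the root to $i$. Number the edges $1,\dots,k$ so that all elements of $I(i)$ are larger than $i$. We identify $x\in X$ with $(x_1,\dots,x_k)\in[0,1]^k$, where $x_i$ is the fraction of edge $i$ covered by the path from the root to $x$. Then $X$ is a union of edges of the cube.

For $x'\in[0,1]^k$ write $x'\preceq x$ if $x_i'=x_i$ whenever $x_i\in\{0,1\}$. This relation is transitive. If $x\in X$ and $x'\preceq x$, then $x'\in X$ and $|\phi(x')-\phi(x)|\le\varepsilon$. Approximate $\pi$ within $1/3$ by a program and apply $u\mapsto\min\{1,(3u-1)_+\}$ to each coordinate. This gives a program $\pi'$ with $\pi'(x)\preceq\pi(x)$ for all $x\in D$.

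For $\ell_1,\dots,\ell_k>0$ consider the program $F(u,y)=(\sum_i(s_i-\ell_i/2)_+,\ s_1,\dots,s_k)$ on $\R\times\R^k$, where
\begin{equation}
s_i=\Bigl(4\min\Bigl\{u-\sum_{j\in I(i)}\frac{\ell_j}2,\ \frac{\ell_i}2\Bigr\}-\ell_i-\sum_{j>i,\ j\notin I(i)}y_j\Bigr)_+.
\end{equation}
Neither its size nor its number of registers depends on the $\ell_i$. Let $W$ be large in terms of $d,m,k$. The set $\cA=[-c/W,c/W]^{W\times W}$ contains a matrix with $\sigma_1>1$. By Lemma~\ref{lem:amplify} there are $\eta\in(0,1]$ and $q\in\N$, independent of the $\ell_i$, such that $E=2\diag(1,\eta,\dots,\eta)$ satisfies $E\circ F\in\cC_q$. We now choose the $\ell_i$ with $\sum_{j<i}\ell_j\le\eta\ell_i/2$ and put
\begin{equation}
e(x)=\Bigl(\sum_i\ell_i(x_i-\tfrac12)_+,\ \eta\ell_1x_1,\dots,\eta\ell_kx_k\Bigr).
\end{equation}
For $x\in X$ and $(u,y)=e(x)$ we have $E(F(u,y))=2e(x')$ with $x_i'=s_i/\ell_i\in[0,1]$. We claim that $x'\preceq x$.

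If $x_i=1$, then the minimum equals $\ell_i/2$ and the last sum vanishes, so $s_i=\ell_i$. Let $x_i=0$. If some $j>i$ with $j\notin I(i)$ has $x_j>1/2$, then $y_j\ge\ell_i$ and $s_i=0$. Otherwise $u-\sum_{j\in I(i)}\ell_j/2\le\sum_{j<i}\ell_j/2\le\ell_i/4$, and again $s_i=0$. This proves the claim.

Consequently, $n$ rescaled copies of $E\circ F$ send $e(x)$ to $2^ne(x')$ for some $x'\preceq x$. Precede them by $e\circ\pi'$ and follow them by $2^nF_1(\cdot/2^n)$, where the program $F_1$ approximates $\phi\circ e^{-1}$ on $e(X)$ within $\varepsilon$. This shows that $f$ is $(\cA,3\varepsilon)$-amplifiable. Lemma~\ref{lem:embed} gives $\kappa(f)\le1$, and Proposition~\ref{prop:affine} finishes the proof of Proposition~\ref{prop:tree}.
\end{proof}

\subsection{Sharp thresholds for the Hopf map}

\begin{cor}\label{cor:hopf}
\begin{enumerate}[label=(\roman*)]
\item Let $W\ge8$, let $\cA\subseteq\R^{W\times W}$ be admissible, and let $\mathcal E_L$ be the infimum of $\|g-\hopf\|$ over all DNNs of depth $L$ and width at most $W$ with weight matrices in $\cA$. If $\max_\cA\mu>1$, then $\lim_{L\to\infty}\mathcal E_L=0$. If $\max_\cA\mu<1$, then $\mathcal E_L\ge1/20$ for all large $L$.
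\item If $W\in20\N$ and $\cA=[-c/W,c/W]^{W\times W}$, then $\max_\cA\mu=(c^2/\kappa_0)^{5/2}$.
\item For all $d,m\ge3$ the map $f(x)=(\hopf(x_1,x_2,x_3),0,\dots,0)$ satisfies $\kappa(f)=\kappa_0$.
\end{enumerate}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:hopf}]
Item (i) follows from Theorem~\ref{thm:upper}, Lemma~\ref{lem:embed}, and Theorem~\ref{thm:lower}. Item (ii) is Lemma~\ref{lem:matrices} with $(n_1,n_2,n_3)=(2W/5,2W/5,W/5)$. For (iii) we may assume $d=m=3$, since further inputs and outputs can be added with zero weights or deleted. Item (ii), Theorem~\ref{thm:upper}, and Lemma~\ref{lem:embed} give $\kappa(f)\le\kappa_0$. If some $g\in\cN_\tau(c)$ satisfies $\|g-\hopf\|\le1/20$, then Theorem~\ref{thm:lower} and Lemma~\ref{lem:matrices} give
\begin{equation}
c^5(c^2/\kappa_0)^{5(\tau-2)/2}\ge(C\tau^{10})^{-1}.
\end{equation}
For $c^2<\kappa_0$ this fails for all large $\tau$. Hence $\kappa(f)\ge\kappa_0$.
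\end{proof}

Together with Propositions~\ref{prop:affine} and~\ref{prop:tree}, this proves Theorem~\ref{thm:intro}. We close with the corresponding statement for the squared weight norm per layer. It shows that the analogue of Jacot's integrality question \cite{Jacot} for uniform approximation has a negative answer. It does not decide his original question, which concerns exact representation, counts the biases, and allows arbitrary widths.

\begin{cor}\label{cor:cost}
Let $\varepsilon\in(0,1/20]$, let $W_L\ge8$, $L\in\N$, satisfy $\lim_{L\to\infty}L^{-1}\log W_L=0$, and let $\mathcal R_L$ be the infimum of $L^{-1}\sum_{j=1}^L\|A_j\|_F^2$ over all DNNs of depth $L$ and width at most $W_L$ whose realization $g$ satisfies $\|g-\hopf\|\le\varepsilon$. Then
\begin{equation}
\lim_{L\to\infty}\mathcal R_L=5\cdot2^{-4/5}.
\end{equation}
\end{cor}
\begin{proof}[Proof of Corollary~\ref{cor:cost}]
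For $c^2>\kappa_0$ the Frobenius ball of radius $c$ in $\R^{8\times8}$ is admissible. It contains the matrix $(c/\sqrt5)\diag(\sqrt2,\sqrt2,1,0,\dots,0)$, for which $\mu>1$. Theorem~\ref{thm:upper} and Lemma~\ref{lem:embed} thus give $\limsup_L\mathcal R_L\le\kappa_0$. Conversely, Theorem~\ref{thm:lower}, Lemma~\ref{lem:matrices}, and the inequality between the arithmetic and the geometric mean give
\begin{equation}
\kappa_0^{5/2}(\mathcal R_L/\kappa_0)^{5L/2}\ge(CL^4W_L^6)^{-1}.
\end{equation}
Taking $L$-th roots yields $\liminf_L\mathcal R_L\ge\kappa_0$. This proves Corollary~\ref{cor:cost}.
\end{proof}

\end{document}
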